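# On maximum entropy estimates of measures with a singular part

Claude

*Autonomous unpublished manuscript*

***Abstract*— The density of maximal Shannon entropy that shares $n$ trigonometric moments with a probability measure on the circle, of infinite support, is studied as $n$ grows. Let $g$ be the density of the absolutely continuous part. If $g>0$ almost everywhere, the estimates converge to $g$ in measure, whatever the singular part is. For a general measure, every subsequential limit in distribution is a von Mises oscillation about $g$, with amplitude governed by a signed reflectionless measure. If $g$ is nonzero and of finite entropy, and the singular part is a nonempty finite collection of atoms off its support, the oscillation persists. It is then computed explicitly when $\{g>0\}$ is an arc.**

## I. Introduction

Let $\mu$ be normalized Lebesgue measure on $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\mathcal T_n$ the space of real trigonometric polynomials of degree at most $n$. Throughout,
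$$\nu=g\mu+\nu_s$$
is the Lebesgue decomposition of a probability measure with infinite support, and $E=\{g>0\}$. The *maximum entropy estimate* $g_n$ minimizes $\int h\ln h\,d\mu$ over the functions $h\ge0$ that satisfy
$$\int Ph\,d\mu=\int P\,d\nu,\qquad P\in\mathcal T_n .$$
The moment vector of $\nu$ is interior to the cone of feasible ones. Hence the minimizer exists and has the form $g_n=e^{p_n}$ with $p_n\in\mathcal T_n$, see Csiszár and Matúš [5, Theorem 1, Lemma 10, Remark 2].

The theory in [5] describes minimizers for a fixed set of constraints. The question here is what they recover as the constraints accumulate. The measures $g_n\mu$ converge weakly to $\nu$ [9], [2], and $g_n\to g$ in $L_1$ if $\nu_s=0$ and $\int g\ln g\,d\mu<\infty$ [1], [14]. The latter argument rests on boundedness of the minimal values. These diverge as soon as $\nu$ has a singular part, for example a spectral line.

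For Burg entropy, the estimates are reciprocals of squared moduli of orthonormal polynomials. Máté, Nevai and Totik [8], following Rakhmanov [11], proved that they converge to $g$ in measure if $g>0$ a.e., for any $\nu_s$; see also [7]. Shannon entropy offers no such algebraic structure. This work proves the corresponding theorem for it, and describes what happens when $g$ has zeros.

Let $I_0,I_1$ be the modified Bessel functions. The function $\Delta(A)=AI_1(A)/I_0(A)$ is an increasing bijection of $[0,\infty)$. A subsequence of $g_n$ has *amplitude* $A\colon\mathbb T\to[0,\infty)$ if along it
$$\int_X U(g_n)\,d\mu\;\to\;\int_X\int_{\mathbb T} U\Big(g(x)\,\frac{e^{A(x)\cos\theta}}{I_0(A(x))}\Big)\,\mu(d\theta)\,\mu(dx)\tag{1}$$
for all Borel sets $X$ and bounded continuous $U$. Amplitude zero means convergence to $g$ in measure.

Section II collects tools. Section III constructs polynomial truncations of $p_n$ without raising the degree. They replace the missing entropy bound.

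Section IV contains the main result, Theorem 1, which needs no further assumption on $\nu$. Every subsequence has a further subsequence with an amplitude, and on $E$ the function $g\,\Delta(A)$ is the density of a signed measure that is reflectionless on $E$. This parallels Remling's theorem on Jacobi matrices [12].

In Section V, Theorem 2 deduces that $g_n\to g$ in measure whenever $E$ has positive upper density at $\nu_s$-almost every point.

Section VI treats nonzero $g$ of finite entropy together with finitely many atoms off its support. By Theorem 3, the atoms prevent convergence on every part of $E$ of positive measure. When $E$ is an arc, the amplitude is given by an explicit formula.

*Remark 1.* The substitution $\cos x$ carries the results to power moments on $[-1,1]$, with entropy taken relative to the arcsine law. Other entropy functionals are not treated, and the condition of Theorem 2 is not claimed to be necessary.

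## II. Preliminaries

Functions on $\mathbb T$ are identified with periodic functions on $\mathbb R$. Positive and negative parts are written $r_\pm$ for functions and $m^\pm$ for measures, and $M$ is the uncentered Hardy–Littlewood maximal operator. A sequence of functions is *tight* if it is bounded in $\mu$-probability. Until Section VI, $C$ denotes absolute constants. Standard facts on Hardy spaces and Fourier series are taken from [6], [15].

2.1. For a finite complex measure $\sigma$ let
$$F_\sigma(z)=\int\frac{e^{it}+e^{iz}}{e^{it}-e^{iz}}\,\sigma(dt),\qquad \operatorname{Im}z>0 .$$
The theorems of Kolmogorov and of Hardy and Littlewood give
$$\int\sup_{y>0}|F_\sigma(x+iy)|^{1/2}\,\mu(dx)\le C\|\sigma\|^{1/2}.\tag{2}$$
Nontangential boundary values $F_\sigma(x)$ exist a.e. For real $\sigma$ their real part is the density $\sigma'$ of the absolutely continuous part, and they vanish on a set of positive measure only if $\sigma=0$. A real measure $\sigma$ is *reflectionless on $E$* if $F_\sigma$ is real a.e. on $E$.

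**Lemma 1.** *If $\sigma$ annihilates $\mathcal T_n$, then $PF_\sigma=F_{P\sigma}$ for $P\in\mathcal T_n$, and $e^{-inz}F_\sigma(z)=F_{e^{-int}\sigma}(z)$.*

*Proof.* The kernel multiplied by $P(t)-P(z)$ is a trigonometric polynomial in $t$ of degree at most $n$. The second identity follows by comparing Fourier series. □

2.2. Polynomials of degree $n$ are regular at scale $1/n$ around most points.

**Lemma 2.** *If $P_n\in\mathcal T_n$ is tight on $E$, then so is $x\mapsto\max_{|z|\le\rho}|P_n(x+z/n)|$, for every $\rho$.*

*Proof.* Factor $P_n-i$ over its zeros $\zeta\in\mathbb C$ and use $|1+v|\le\exp(\operatorname{Re}v+|v|^2/2)$. This gives
$$|P_n(x+z/n)-i|\le|P_n(x)-i|\,e^{X|z|+Y|z|^2},$$
where $X=n^{-1}|P_n'/(P_n-i)|(x)$ and $Y=n^{-2}\sum_\zeta|x-\zeta|^{-2}$.

There are at most $2n$ zeros per period, and the logarithmic derivative is the sum of $\frac12\cot\frac{x-\zeta}2$ over them. Up to a constant factor and conjugation, the zeros in either half-plane contribute the transform of a sum of at most $2n$ Poisson kernels. Thus $X$ is tight by (2).

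Remove the points within $\delta/n$ of some $\operatorname{Re}\zeta$. They have measure at most $C\delta$, and the integral of $Y$ over the rest is at most $C/\delta$. Thus $Y$ is tight. □

2.3. Let $\Omega(z)$ be a nonzero real multiple of $\prod_t\sin\frac{z-t}2$, where $t$ runs over $2n+2$ distinct *nodes* in $\mathbb T$. By the residue theorem,
$$\sigma=\sum_t\delta_t/\Omega'(t)$$
annihilates $\mathcal T_n$. Up to a factor it is the only such measure on these nodes. Its signs alternate. Negative nodes are denoted by $x,x'$, positive ones by $y$, and $w_t=1/|\Omega'(t)|$ is the *weight* of $t$.

Let $S$ be the primitive of $\sigma$ with mean zero. The value of $|S|$ between adjacent nodes $x,y$ is the *flux* $S_{xy}$. Part (a) below is a form of the Markov–Stieltjes inequalities.

**Lemma 3.** *(a) Each weight is the sum of the two adjacent fluxes. Hence, for every function $u$,*
$$\int u\,d\sigma=\sum_{x,y\text{ adjacent}}S_{xy}\,[u(y)-u(x)].$$
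*(b) If $x,y,x'$ are consecutive nodes, separated by gaps of lengths $a,b$, then*
$$S_{xy}^2\le4w_xw_y\,\frac b{a+b}.$$
*(c) If $\varepsilon$ is a positive continuous function and $n\ge n_0(\varepsilon)$, then*
$$\int\varepsilon|S|\,dt\le\frac Cn\sum_xw_x\varepsilon(x).$$

*Proof.* The step function $S$ is orthogonal to $\mathcal T_n$, so it has $2n+2$ sign changes. This proves (a).

Off the nodes, $S(t)=\frac1{2\pi}\int_{\mathbb R}d\eta/\Omega(t+i\eta)$, since the right-hand side is a step function with the correct jumps and mean zero. Note that
$$|\sin\tfrac{u+i\eta}2|^2\ge(1+\eta^2/u^2)\sin^2\tfrac u2 .$$
Applied to the factors of $x$ and $y$ at the midpoint $t_0$ of their gap, this gives $S_{xy}\le a/(4|\Omega(t_0)|)$.

The second derivative of $\ln|\Omega|$ is $-\sum(t-s)^{-2}$, summed over all real zeros $s$. Therefore $|\Omega(t)/[(t-x)(t-y)(t-x')]|$ is log-concave on the gap. Comparing its values at the midpoint and the endpoints yields
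$$S_{xy}^2\le w_xw_y\,\frac{b(a+b)}{(b+a/2)^2},$$
which implies (b).

For (c), choose a trigonometric polynomial $q$ with $\varepsilon\le q\le2\varepsilon$. For large $n$, the function $qS$ has no frequencies in $[-n/2,n/2]$. Bohr's inequality in $L_1$ gives
$$\int q|S|\,dt\le\frac Cn\Big[\int q\,d|\sigma|+\int|q'S|\,dt\Big].$$
The last term is absorbed on the left for large $n$, and $\int q\,d|\sigma|=2\sum_xw_xq(x)$. □

## III. Truncation of polynomials

The next lemma approximates $\min(r,0)$ by a polynomial in the same space $\mathcal T_n$ as $r$. The random displacement in its proof is related to spectral averaging for rank one perturbations.

**Lemma 4.** *Let $\tau>0$, let $j\ge0$ and $k\ge\ln\tau$ be real trigonometric polynomials, and let $\varepsilon=e^{-j}$. For $p\in\mathcal T_n$ put*
$$r=p-k,\qquad f=\max(e^p,\tau)^{1/4},\qquad D=M(f^2)/f^2,$$
*and let $B$ consist of the points $x$ within distance $\varepsilon(x)/n$ of $\{r>0\}$. If $n\ge n_0(j,k)$, there exists $Q\in\mathcal T_n$ such that*
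$$Q\ge-r_--C\varepsilon(r_-+D)\ \text{ on }\mathbb T,\qquad Q\le-r_-\ \text{ off }B,\qquad Q\le Cj\ \text{ on }B .$$

*Proof.* By Helly's theorem in $\mathcal T_n$ and compactness, it suffices to meet the bounds at any $2n+2$ points. The vectors of values of $\mathcal T_n$ at these points form the hyperplane orthogonal to $\sigma$. It is therefore enough to prove, for every $\sigma$ of Subsection 2.3, that
$$\sum_{y\notin B}w_yr_-(y)\le\sum_xw_x(1+C\varepsilon(x))\,r_-(x)+C\sum_{y\in B}w_yj(y)+CW,\tag{3}$$
where $W=\sum_xw_x\varepsilon(x)D(x)$. Since $D\ge1$ and $\min\varepsilon>0$, errors of the form $o(1)\sum_xw_xD(x)$ can be absorbed in $W$. All such errors below are uniform in $p$ and $\sigma$.

*Step 1: displacement of positive nodes.* Partition $\mathbb T$ into arcs $I$ with $\varepsilon(t)/(4n)\le|I|\le\varepsilon(t)/n$ for $t\in I$. Let $\varepsilon_I=\varepsilon_0\min_I\varepsilon$, where $\varepsilon_0$ is a small absolute constant. Call $I$ *active* if it meets $\{r>0\}$; then $I\subseteq B$.

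Only the positive nodes in active arcs are moved. Such a node is *inner* if it lies between two negative nodes of its arc, and *outer* otherwise. An arc contains at most two outer nodes.

Suppose an active arc $I$ contains the negative nodes $x_1<\dots<x_N$, $N\ge2$, with inner nodes $y_1,\dots,y_{N-1}$ between them. By interlacing,
$$K(z)=\frac{\prod_l\sin\frac{z-y_l}2}{\prod_l\sin\frac{z-x_l}2}=\sum_l\frac{c_l}{2\sin\frac{z-x_l}2}\qquad\text{with }c_l>0 .$$
For $U\in[1-\varepsilon_I,1+\varepsilon_I]^N$ put $\bar U=\sum c_lU_l/\sum c_l$. Choose $U$ at random, with density $\bar U$ relative to the uniform distribution. Define $\tilde K$ by replacing $c_l$ with $\tilde c_l=c_lU_l/\bar U$. It has exactly one zero $\tilde y_l$ in each $(x_l,x_{l+1})$. Put $R_I=\tilde K/K$.

For an outer node $y\in I$ with adjacent gaps $a,b$, let $s=\min(a,b,|I|)$ and $\tilde y=y+\xi$, where $\xi$ is uniform on $[-\varepsilon_Is,\varepsilon_Is]$. Put
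$$R_y(z)=\frac{\sin\frac{z-\tilde y}2}{\cos\frac\xi2\,\sin\frac{z-y}2}=1-\tan\tfrac\xi2\,\cot\tfrac{z-y}2 .$$

Make all these choices independently, and let $\tilde\Omega$ be $\Omega$ times all factors $R_I,R_y$. It again has the form of Subsection 2.3, with the same negative nodes. Its associated objects carry a tilde.

*Step 2: weights of unmoved nodes.* Let $t$ be an unmoved node. Then $R_I(t)=\sum\alpha_lU_l/\bar U$ for a probability vector $\alpha$. If $t$ is one of the $x_l$, this is a unit vector. Otherwise $\alpha_l$ is proportional to $c_l/|\sin\frac{t-x_l}2|$. When $\operatorname{dist}(t,I)\ge|I|$, it differs from $c_l/\sum c_l$ by a relative error of at most $C|I|/\operatorname{dist}(t,I)$.

Consequently each factor $R$ belonging to $I$, of either kind, satisfies
$$\mathsf E R(t)=1,\qquad|R(t)-1|\le\frac{C\varepsilon_I}{1+\operatorname{dist}(t,I)/|I|}\le\frac12 .$$
For large $n$, the squares of the middle bounds sum to at most $C\varepsilon(t)^2$. Indeed, the arcs within $n^{-1/2}$ of $t$ have comparable lengths, and the others contribute $O(n^{-1/2})$. Since $\tilde w_t=w_t/\prod R(t)$, independence, Jensen's inequality and Taylor's formula give
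$$w_t\le\mathsf E\tilde w_t\le(1+C\varepsilon(t)^2)\,w_t,\qquad\mathsf E\tilde w_t^2\le Cw_t^2 .\tag{4}$$

*Step 3: spread of moved nodes.* Let $y\in I$ be moved. Let its neighbours $x,x'$ be at distances $a,b$ before the move and $\tilde a,\tilde b$ after it. Put $x''=x$ if $y$ is outer and $b\ge a$, and $x''=x'$ otherwise. We claim that
$$\mathsf E[\tilde S_{xy}Z]\le C\varepsilon_I^{-1/2}\,[w_xD(x)+w_{x''}],\qquad Z=\frac{f(\tilde y)}{f(x)\sqrt{1+\tilde a/|I|}} .\tag{5}$$

For an outer node, Lemma 3(a),(b) give
$$\tilde S_{xy}^2\le C\tilde w_x(\tilde w_x+\tilde w_{x''})\min(1,b/a).$$
Moreover $\mathsf Ef(\tilde y)^2\le a\,M(f^2)(x)/(\varepsilon_Is)$ and $\min(a,b)/s\le2(1+\tilde a/|I|)$. The Cauchy–Schwarz inequality and (4) prove (5).

For an inner node, let $\tilde c,\tilde c'$ be the residues of $\tilde K$ at $x,x'$. Let $v,v'$ be the absolute values of the derivatives of $\tilde y$ with respect to the corresponding variables $\ln U_l$. Implicit differentiation gives
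$$v=\frac{\tilde c}{2\sin(\tilde a/2)\,|\tilde K'(\tilde y)|},$$
and similarly for $v'$. All terms of $\tilde K'(\tilde y)$ have one sign, so $v\le2\tan(\tilde a/2)\le2\tilde a$.

The function $\Lambda=\tilde\Omega/\tilde K$ is a product of sines with double zeros at $x,x'$. As in Lemma 3, $|(t-x)(t-x')|\,|\Lambda(t)|^{-1/2}$ is log-convex, hence convex, between them. Its endpoint values give
$$|\Lambda(\tilde y)|^{-1/2}\le\frac{\sqrt{\tilde w_x\tilde c}}{\tilde a}+\frac{\sqrt{\tilde w_{x'}\tilde c'}}{\tilde b}.$$
Thus $\tilde w_y=1/|\tilde K'\Lambda|(\tilde y)\le2(\tilde w_xv/\tilde a+\tilde w_{x'}v'/\tilde b)$. By Lemma 3(b),
$$\tilde S_{xy}^2\le8\tilde w_x(\tilde w_x+\tilde w_{x'})\Big[\frac v{\tilde a}+\frac{v'}{a+b}\Big].$$

Given the other variables, each $U_l$ has density at most $C/\varepsilon_I$, and $\tilde y$ is monotone in it. When only the variable belonging to $x$ changes, $\tilde a$ stays within a factor 2, because $v\le2\tilde a$. Taking $\tilde y$ as the variable of integration in each of the two terms, we obtain
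$$\mathsf E\Big[f(\tilde y)^2\Big(\frac v{\tilde a}+\frac{v'}{a+b}\Big)\Big]\le\frac C{\varepsilon_I}\,M(f^2)(x).$$
Again (5) follows from the Cauchy–Schwarz inequality and (4).

*Step 4: summation.* Since $\int r\,d\tilde\sigma=0$, and $r_+$ vanishes at the unmoved positive nodes, Lemma 3(a) gives
$$\sum_y\tilde w_yr_-(\tilde y)\le\sum_x\tilde w_xr_-(x)+{\sum}'\tilde S_{xy}\,[r_+(\tilde y)-r_+(x)].$$
Here $\sum'$ runs over adjacent pairs with $y$ moved. By (4), it remains to bound the expectation of $\sum'$ by the last two terms of (3).

As $k\ge\ln\tau$,
$$r_+(\tilde y)-r_+(x)\le4\ln_+Z+2\ln(1+\tilde a/|I|)+\|k'\|_\infty\tilde a .\tag{6}$$
By Lemma 3(c), $\mathsf E\sum'\tilde S_{xy}\tilde a\le Cn^{-1}\sum_xw_x$, so the last term is negligible. For the same reason, the pairs with $a>n^{-1/2}$ have expected total flux at most $Cn^{-1/2}\sum_xw_x$. For these pairs the first two terms of (6) are at most $C\ln n+4Z/n$. Their contribution is thus negligible by (5).

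For a remaining pair, $\varepsilon$ varies by at most a factor 2 over $I$, $x''$ and the gap. The first two terms of (6) are at most
$$12j(x)+4\varepsilon(x)^2Z+C\varepsilon(x)\,n\tilde a .$$
The last two summands contribute at most $CW$, by (5), Lemma 3(c) and (4). In the first, $j(x)$ can be replaced by $j(\tilde y)$ with negligible error. Finally, $\int j\,d\sigma=\int j\,d\tilde\sigma=0$ and (4) imply
$$\mathsf E\sum_{y\text{ moved}}\tilde w_yj(\tilde y)\le\sum_{y\text{ moved}}w_yj(y)+C\sum_xw_x\varepsilon(x)^2j(x).$$
Moved nodes lie in $B$, and $\varepsilon j\le1$. This proves (3). □

Call a sequence $P_n\in\mathcal T_n$ *admissible* if

1. $P_n-\ln(g_n/g)\to0$ in measure on $E$;
2. the signed measures $m_n=P_n\cdot(g_n\mu-\nu)$ are bounded in norm, and each weak limit point of $m_n^-$ is absolutely continuous with respect to $\nu_s$.

The moment constraints give $m_n(\mathbb T)=0$. Admissibility implies that $P_n$ and $p_n$ are tight on $E$, because $g_n$ and $P_n(g_n-g)$ are bounded in $L_1$.

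**Lemma 5.** *An admissible sequence exists.*

*Proof.* For $R\ge2$ let $\tau=R^{-2}$. Let $E_R$ be the set $\{1/R\le g\le R\}$ with a $\mu$-null carrier of $\nu_s$ removed. Put $h^*=g$ on $E_R$ and $h^*=\tau$ elsewhere. Choose $h$ such that $\ln h$ is a trigonometric polynomial and
$$\tau\le h\le R,\qquad\int|h-h^*|\,d(\mu+\nu)\le R^{-4}.$$

Apply Lemma 4 to $p_n$, with $j=\ln(h/\tau)$ and $k=\ln h+j$. Then $\varepsilon=\tau/h$. Put
$$P=Q+j,\qquad\psi=j-r_-=\min(\ln(g_n/h),j),\qquad\eta=C\varepsilon(r_-+D).$$
Thus $P\ge\psi-\eta$ everywhere, $P\le\psi$ off $B$, and $P\le Cj$ on $B$. We use the elementary bounds
$$\psi\cdot(\nu-g_n\mu)\le j\,(\nu-h\mu)^++(h-g)_+\mu,\qquad\psi_-g_n\le h,\qquad r_-g_n\le jg_n+h .$$
The first is checked separately on $\{g_n\ge h\}$ and $\{g_n<h\}$. For $m=P\cdot(g_n\mu-\nu)$ they give
$$m^-\le C\varepsilon(j+D)g_n\mu+C\tau\mu+(h-g)_+\mu+Cj\,(\nu-h\mu)^++C(1+j)h\mathbf 1_B\,\mu .$$

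The three middle terms have norm at most $C/R$. For the last of them, use $j\le3\ln R$ on $E_R$ and $j\le(h-\tau)/\tau$ off $E_R$. On $\{r>0\}$ we have $h\le\varepsilon g_n$. For large $n$ the rest of $B$ is covered by $2n$ arcs around zeros of $r$, each of $h\mu$-measure at most $C\tau/n$.

Further, $\varepsilon(1+j)\le2\sqrt\varepsilon$, and the maximal theorem gives $\int D^2g_n\,d\mu\le\int M(f^2)^2\,d\mu\le C$. Hence, for continuous $u\ge0$,
$$\int u\,dm^-\le C\Big(\int u^2\varepsilon g_n\,d\mu\Big)^{1/2}+\frac CR\|u\|_\infty .$$

As $R\to\infty$, $\varepsilon\nu\to\nu_s$ in norm. Let $R=R_n$ grow so slowly that the preceding estimates apply and $\varepsilon g_n\mu\to\nu_s$ weakly. The resulting $P_n$ satisfy condition 2, since each limit point $\lambda$ of $m_n^-$ obeys $\int u\,d\lambda\le C\|u\|_{L_2(\nu_s)}$.

In measure on $E$ we have $h\to g$, $\varepsilon\to0$ and $\mathbf 1_B\to0$. Off $B$, where $g_n<\min(h,g/2)$, the density of $m_n$ is at least $\frac g2\ln(h/g_n)$. Thus $\ln g_n$ is tight on $E$, and so is $D$. It follows that $\eta\to0$ and $\psi-\ln(g_n/g)\to0$ in measure on $E$, which is condition 1. □

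## IV. Limits of the estimates

**Theorem 1.** *Every subsequence of $g_n$ has a further subsequence with an amplitude $A$. For it, there exists a signed measure $m$, reflectionless on $E$, such that*
$$m(\mathbb T)=0,\qquad m^-\ll\nu_s,\qquad g\,\Delta(A)=m'\quad\text{a.e. on }E .$$
*Either $A=0$ a.e. on $E$, or $A>0$ a.e. on $E$.*

When $\mu(E)>0$, the amplitude determines $F_m$ on $E$, and hence determines $m$. By the last assertion, a subsequence that converges in measure on a part of $E$ of positive measure converges in measure to $g$ on the whole circle.

The proof magnifies the estimates around a random point. The following lemma identifies the magnified limits. Write $\langle u\rangle_y$ for the Poisson integral at $iy$ of a function $u$ on $\mathbb R$.

**Lemma 6.** *Let $\varphi$ be entire and real on $\mathbb R$, and let $v=e^\varphi-1$. Let $\Phi$ be holomorphic in the upper half-plane, with real part the Poisson integral of $v$, and $\Phi(iy)=O(e^{-y})$. Suppose that $\Gamma=\varphi\Phi$ is a difference of two holomorphic functions that have nonnegative real parts and are bounded on the imaginary half-axis. If $\langle\varphi v\rangle_y\to L<\infty$ as $y\to\infty$, then $\Gamma(iy)\to L$ and*
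$$\langle U(\varphi)\rangle_y\to\int U\big(A\cos\theta-\ln I_0(A)\big)\,\mu(d\theta),\qquad\Delta(A)=L,$$
*for all bounded continuous $U$.*

*Proof.* The case $\Phi=0$, equivalently $\varphi=0$, is trivial. By reflection, $\Phi$ extends holomorphically across $\mathbb R$. The Herglotz representation then gives $\operatorname{Re}\Gamma(iy)=\langle\varphi v\rangle_y$. Also $\langle e^\varphi\rangle_y\to1$, and $\langle|\varphi|(1+e^\varphi)\rangle_y$ stays bounded.

Let $H^1$ be the Hardy space of the disc, transferred conformally to the half-plane. Zygmund's $L\ln L$ theorem gives $\Phi\in H^1$. Its mean type
$$-\kappa=\limsup_{y\to\infty}y^{-1}\ln|\Phi(iy)|$$
satisfies $1\le\kappa<\infty$, and $e^{-i\kappa z}\Phi\in H^1$.

The entire function $\varphi=\Gamma/\Phi$ is of bounded type in the half-plane, with mean type at most $\kappa$. By Nevanlinna's factorization [3, Chapter 1], $e^{i\kappa z}\varphi$ belongs to the Smirnov class. Its boundary values are Poisson integrable, so it belongs to $H^1$. Consequently,
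$$\langle\varphi e^{ist}\rangle_y=e^{-sy}\varphi(iy)\quad(s\ge\kappa),\qquad2\langle ve^{-i\kappa t}\rangle_y=e^{\kappa y}\Phi(iy)+e^{-\kappa y}\overline{\Phi(iy)} .$$
The first quantity is bounded for $s=\kappa$, and so tends to zero for $s>\kappa$.

From any sequence $y\to\infty$, extract one along which $\langle\varphi e^{i\kappa t}\rangle_y\to b$ and $\langle e^\varphi e^{-i\kappa t}\rangle_y\to\beta$. Then $\Gamma(iy)\to2b\beta$. Under the Poisson measures, $e^\varphi$ is uniformly integrable and $\kappa t$ becomes equidistributed modulo $2\pi$. Hence $|\beta|<1$, and we can write $\beta=e^{i\vartheta}I_1(A)/I_0(A)$. Put
$$\varphi_0(t)=A\cos(\kappa t+\vartheta)-\ln I_0(A),\qquad v_0=e^{\varphi_0}-1 .$$

The Fourier series of $v_0$ converges absolutely. It consists of $2\operatorname{Re}(\beta e^{i\kappa t})$ and higher harmonics. Therefore $\langle\varphi v_0\rangle_y$ and $\langle\varphi v\rangle_y$ both tend to $2\operatorname{Re}(b\beta)$, while $\langle\varphi_0(v-v_0)\rangle_y\to0$. This shows that
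$$\big\langle(\varphi-\varphi_0)(e^\varphi-e^{\varphi_0})\big\rangle_y\to0 .$$
As $\varphi_0$ is bounded, $\langle|\varphi-\varphi_0|\rangle_y\to0$. Thus $b=\frac A2e^{-i\vartheta}$ and $2b\beta=\Delta(A)$. Taking real parts gives $\Delta(A)=L$. So $A$ does not depend on the extracted sequence, and both assertions follow. □

**Lemma 7.** *Let $P_n$ be admissible, and let $m_n\to m$ weakly along a subsequence. Then $m$ is reflectionless on $E$, and the subsequence has an amplitude $A$ with $g\,\Delta(A)=m'$ a.e. on $E$.*

*Proof.* Any weak\* limit $u$ of $\min(g_n,1)$ satisfies $u\mu\le\nu$, hence $u\le g$. Thus $g_n\to0$ in measure off $E$, and we may assume $\mu(E)>0$. Since the asserted limit depends only on $m$, we may pass to further subsequences. In particular, let $m_n^\pm\to\lambda^\pm$ weakly, where $\lambda^-$ is singular.

*Step 1: the local limit.* Choose $x$ at random according to $\mu(\cdot\mid E)$. Consider the random functions
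$$p_n(x+z/n)-\ln g(x),\qquad P_n(x+z/n),\qquad\frac{F_{g_n\mu-\nu}(x+z/n)}{g(x)},\qquad\frac{F_{m_n^\pm}(x+z/n)}{g(x)} .$$
Their laws are tight for locally uniform convergence. For the first two, on $\mathbb C$, this is Lemma 2. For the others, on the upper half-plane, it follows from (2) and normality of functions with positive real part. Let them converge in law, jointly with $x$, to $\varphi,\varphi_1,\Phi,\Gamma^\pm$. As the law of $x$ is fixed, any measurable function of $x$ may be included in this convergence.

A real shift of $z$ by $s$ amounts to replacing $x$ by $x+s/n$. This changes the law of $x$ by $o(1)$ in variation, and $g(x+s/n)/g(x)\to1$ in probability. The limit is therefore stationary under real shifts, jointly with $x$. Admissibility gives $\varphi_1(0)=\varphi(0)$ almost surely, hence $\varphi_1=\varphi$.

By Lemma 1, $\Gamma=\Gamma^+-\Gamma^-$ equals $\varphi\Phi$. By Lemma 1, (2) and Fatou's lemma, $\Gamma^\pm(iy)$ and $e^y\Phi(iy)$ are almost surely bounded. Since $\operatorname{Re}F_\nu(x+z/n)\to g(x)$, the function $1+\operatorname{Re}\Phi$ is the limit of the Poisson integrals of $g_n(x+t/n)/g(x)$. Its boundary measure is thus $e^\varphi dt$, and it has no linear term.

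Fatou's lemma also shows that $g(x)\varphi(0)(e^{\varphi(0)}-1)$ has finite expectation. By the ergodic theorem, the averages of $\varphi(e^\varphi-1)$ over $[-T,T]$ converge almost surely to a finite random limit $L$. So do its Poisson means.

Lemma 6 now applies almost surely. Together with stationarity, it reduces the proof to showing that $F_m(x)=g(x)L$ almost surely.

*Step 2: identification of $L$.* Since $\Gamma(iy)\to L$, there exist $\eta_n\to0$, with $n\eta_n\to\infty$ slowly, such that
$$\big(x,\,F_{m_n}(x+i\eta_n)\big)\to\big(x,\,g(x)L\big)\quad\text{in law}.\tag{7}$$

Next, $F_{m_n^-}(\cdot+i\eta_n)\to F_{\lambda^-}$ in measure. To see this, take a continuous $\chi$, $0\le\chi\le1$, with $\mu(\operatorname{supp}\chi)$ and $\int(1-\chi)\,d\lambda^-$ both small. The transforms of $\chi m_n^-$ converge off $\operatorname{supp}\chi$, and the remainders are small in measure by (2).

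Put $H_n=F_{m_n^+}(\cdot+i\eta_n)$. The boundary values of $F_{\lambda^-}$ are imaginary a.e., and $L$ is real. Hence (7) gives $i\operatorname{Im}H_n\to F_{\lambda^-}$ in measure on $E$.

The rest is a value distribution argument, in the spirit of [4], [12]. For $s>0$, the bounded holomorphic functions $e^{-sH_n}$ converge pointwise to $e^{-sF_{\lambda^+}}$. Their boundary values therefore converge weak\*, and
$$e^{-s\operatorname{Re}H_n}\to e^{-sF_m}\quad\text{weak* in }L_\infty(E).$$
The limit is nonnegative for all rational $s>0$, so $F_m$ is real a.e. on $E$. The cases $s=1,2$ together imply that $e^{-\operatorname{Re}H_n}\to e^{-F_m}$ in $L_2(E)$. Thus $F_{m_n}(\cdot+i\eta_n)\to F_m$ in measure on $E$. Comparison with (7) gives $g(x)L=F_m(x)=m'(x)$. □

*Proof of Theorem 1.* Take an admissible sequence from Lemma 5, extract a weak limit $m$ of $m_n$, and apply Lemma 7. Clearly $m(\mathbb T)=0$. Also $m^-$ is dominated by a limit point of $m_n^-$, so $m^-\ll\nu_s$. If $A$ vanishes on a subset of $E$ of positive measure, then so does $F_m$, and $m=0$. □

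## V. Recovery of the absolutely continuous part

Let $E^*$ be the set of points $x$ at which
$$\limsup_{s\downarrow0}\,s^{-1}\mu\big(E\cap(x-s,x+s)\big)>0 .$$

**Theorem 2.** *If $\nu_s$ is concentrated on $E^*$, then $g_n\to g$ in measure. In particular, if $g>0$ a.e., this holds for every singular part.*

For positive measures the next lemma is due to Poltoratski and Remling [10]. A proof is included because the measures of Theorem 1 are signed.

**Lemma 8.** *If a signed measure $m$ is reflectionless on $E$, then its singular part vanishes on $E^*$.*

*Proof.* Let $\lambda$ be the positive or the negative part of the singular component of $m$, and let $\rho=|m|-\lambda$. Since $\lambda$ is singular to both $\rho$ and $\mu$, differentiation of measures gives
$$\operatorname{Re}F_\rho(x+iy)\big/\operatorname{Re}F_\lambda(x+iy)\to0\qquad(y\downarrow0)$$
for $\lambda$-a.e. $x$.

Suppose such a point lies in $E^*$. Then there are $z_l=x+iy_l\to x$ whose harmonic measures $\omega_l$ satisfy $\omega_l(E)\ge\delta>0$. Put $u_l=F_m/\operatorname{Re}F_\lambda(z_l)$, so that $|\operatorname{Re}u_l(z_l)|\to1$. After a Möbius transformation, (2) gives
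$$\int|u_l-i\operatorname{Im}u_l(z_l)|^{1/2}\,d\omega_l\le C$$
for large $l$.

On $E$ we have $F_m=m'$, and $|m'|\mu\le\rho$. Hence $\int_E|u_l|\,d\omega_l\to0$. As $\omega_l(E)\ge\delta$, the numbers $\operatorname{Im}u_l(z_l)$ are bounded, and therefore so are the integrals $\int\ln_+|u_l|\,d\omega_l$. Jensen's inequality on $E$ now yields
$$\ln|u_l(z_l)|\le\int\ln|u_l|\,d\omega_l\to-\infty,$$
a contradiction. □

*Proof of Theorem 2.* For any $m$ in Theorem 1, the measure $m^-$ is singular and concentrated on $E^*$. It vanishes by Lemma 8. As $m(\mathbb T)=0$, also $m=0$. Thus every subsequence has a further subsequence of amplitude zero. □

## VI. Atoms in a gap

In this section $\mu(E)>0$ and $\int g\ln g\,d\mu<\infty$. The singular part is a nonempty finite sum $\nu_s=\sum_ia_i\delta_{x_i}$, with $a_i>0$ and all $x_i$ outside the closed support $K$ of $g\mu$. Constants may now depend on $\nu$.

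If $K$ is an arc, let $\omega_i$ be the balayage of $\delta_{x_i}$ onto $K$. It is the probability measure on $K$ under which $\cot\frac{x-x_i}2$ has the arcsine distribution on the image of $K$. On $K$, its logarithmic potential differs from that of $\delta_{x_i}$ by a constant.

**Theorem 3.** *Under these assumptions, each measure $m$ in Theorem 1 equals $-\frac12\nu_s$ off $K$. Hence no subsequence of $g_n$ converges in measure on any subset of $E$ of positive measure. If $E$ is an arc up to a null set, then* (1) *holds for the whole sequence, with*
$$g\,\frac{AI_1(A)}{I_0(A)}=\frac12\sum_ia_i\,\frac{d\omega_i}{d\mu}\qquad\text{a.e. on }E .\tag{8}$$

The factor $\frac12$ arises because each atom is fitted by a Gaussian peak.

**Lemma 9.** *Both $\max p_n$ and $|p_n(x_i)|$ are $O(n)$. There are exponentially short arcs $V_{i,n}$ around $x_i$ such that*
$$\int_{V_{i,n}}[p_n-p_n(x_i)]\,g_n\,d\mu\to-\frac{a_i}2,\qquad\int_{V_{i,n}}|p_n-p_n(x_i)|\,g_n\,d\mu=O(1).$$
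*For each compact $X$ disjoint from $K$, the $g_n\mu$-measure of $X\setminus\bigcup_iV_{i,n}$ is exponentially small.*

*Proof.* By Lemma 5, $p_n$ is tight on $E$. The Remez and Bernstein inequalities give $\|p_n'\|_\infty\le e^{Cn}$. As $\int e^{p_n}d\mu=1$, it follows that $0\le\max p_n\le Cn$. Thus $q=1+\max p_n-p_n$ satisfies
$$q\ge1,\qquad\int q\,d\nu=\int qg_n\,d\mu=O(n).\tag{9}$$
In particular $q(x_i)=O(n)$, and so $|p_n(x_i)|=O(n)$.

Choose a real trigonometric polynomial $q_0$ with $|q_0|\le\frac12$ on $K$ and $q_0\ge1$ on $X$. Apply the moment constraints to $q_0^{2l}\prod_i\sin^2\frac{t-x_i}2$, with $l$ proportional to $n$. This shows that
$$\int_X\prod_i\sin^2\tfrac{t-x_i}2\;g_n\,d\mu\quad\text{is exponentially small}.\tag{10}$$

Fix one atom, of mass $a$, and place it at $0$. Let $X_0$ be a closed arc around it that avoids $K$ and the other atoms. By (10) and weak convergence, $g_n\mu(|t|\le e^{-cn})\to a$ for some $c>0$. By (10) and the constraint for $\cos^{2n}\frac t2$, the mass $g_n\mu(X_0)$ exceeds $a$ by at most an exponentially small amount.

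Let $d$ be the distance from $0$ to the complex zeros of $q$, capped at 1. For $|t|\le d/2$ we have $|q'/q|\le Cn/d$. Since $q(0)=O(n)$, the density $g_n$ varies by at most a factor 2 on $|t|\le d/n^3$. Hence $g_n\mu(|t|\le s)\le2sn^3/d$ for all $s>0$. It follows that $d$ is exponentially small, and that for large $n$ a mass of at least $a/2$ lies in
$$d/n^4\le|t|\le e^{-cn}.\tag{11}$$

The zeros of $q$ come in nonreal conjugate pairs. Let $\zeta$ be a nearest one, and put $s_\zeta(t)=|2\sin\frac{t-\zeta}2|^2\in\mathcal T_1$. Suppose there were a second pair $\zeta',\bar\zeta'$, counting multiplicity, within $d^{0.6}$ of $0$. Then $q\sin^2\frac t2/(s_\zeta s_{\zeta'})$ would be a nonnegative member of $\mathcal T_n$ with $\nu$-integral $O(n)$. On the set (11) it is at least a constant times $t^2/(|t|+d^{0.6})^4$, which is exponentially large. This contradicts the moment constraints.

Put $q_1=q/s_\zeta$ and $V=\{|t|\le d^{0.7}\}$. By the preceding paragraph,
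$$q_1=b\,(1+O(nd^{0.1}))\ \text{ on }V,\qquad b=q_1(0)\ge\tfrac12d^{-2}.$$
Apply the constraints to $q_1$ and $q_1\sin t$, and bound the integrals off $V$ by (9). This gives
$$\int_Vq_1g_n\,d\mu=ab+O(nd^{-1.4}),\qquad\int_Vq_1\sin t\;g_n\,d\mu=O(nd^{-0.7})=o(\sqrt b).\tag{12}$$
By the first relation, $g_n\mu(V)-a$ is exponentially small. So is $g_n\mu(X_0\setminus V)$, and with (10) this proves the last assertion.

Let $u=\sqrt b\,(t-\operatorname{Re}\zeta)$, and let $u_0$ be its value at $t=0$. Since $q(0)=O(n)$, both $u_0^2$ and $b(\operatorname{Im}\zeta)^2$ are $O(n)$. Therefore, on $V$,
$$p_n(t)-p_n(0)=u_0^2-(1+\delta_1)u^2+\delta_2,$$
where $\delta_1,\delta_2$ are uniformly exponentially small. The range of $u$ exhausts $\mathbb R$. Under $g_n\mu$ conditioned on $V$, the mean of $u$ thus tends to $0$ and its second moment to $\frac12$. The second relation in (12) now forces $u_0\to0$. The two integral assertions follow. □

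*Proof of Theorem 3.* Since $g\ln g$ is integrable, there are $h_n$ with $\ln h_n\in\mathcal T_n$ of $C^1$-norm $O(n)$ such that
$$\int\big[\,|h_n-g|+g\ln_+(g/h_n)\,\big]\,d\mu\to0 .$$
To obtain them, add a small constant to a Poisson mean of $g$, approximate the logarithm uniformly, and refine these choices slowly. Put
$$P_n=p_n-\ln h_n-\sum_i\,(p_n-\ln h_n)(x_i)\,\cos^{2n}\tfrac{t-x_i}2 .$$

By Lemma 9, the last sum is exponentially small outside any fixed neighbourhood of the atoms. There $m_n^-$ tends to zero in norm, because
$$\big[(g_n-g)\ln(g_n/h_n)\big]_-\le(h_n-g)_++g\ln_+(g/h_n).$$
On $V_{i,n}$ we have $P_n=p_n-p_n(x_i)+o(1)$ uniformly. Everywhere, $|P_n|g_n\le Cng_n+2\sqrt{g_n}$. Lemma 9 therefore shows that $P_n$ is admissible, and that every weak limit point $m$ of $m_n$ equals $-\frac12\nu_s$ off $K$.

By Lemma 7, and because the amplitude determines $m$, this holds for each measure in Theorem 1. In particular $m\ne0$. Hence $A>0$ a.e. on $E$, which excludes convergence in measure.

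If $E$ is an arc up to a null set, then $E^*=K$. By Lemma 8 and $m^-\ll\nu_s$, the restriction $m|_K$ is absolutely continuous and nonnegative. Its mass is $\frac12\sum_ia_i$.

The conjugate function of $m$ vanishes a.e. on $K$. For a smooth cutoff $\chi$ supported in the interior of $K$, the conjugate function of $\chi m'$ is therefore bounded, so it agrees with the distributional conjugate. It follows that the logarithmic potential of $m$ is constant in the interior of $K$. In particular, $m|_K$ has finite energy.

The measure $m|_K-\frac12\sum_ia_i\omega_i$ has mass zero and constant potential in the interior of $K$. Its energy is thus zero, and it vanishes [13, Lemma I.1.8]. All subsequences lead to the same $m$, which gives (8). □

*Example 1.* Let $g=2(1-a)$ on $[\pi/2,3\pi/2]$ and $g=0$ elsewhere, and let $\nu_s=a\delta_0$ with $0<a<1$. Then (8) reads
$$\Delta(A(x))=\frac{a}{4(1-a)\,\sin\frac x2\,\sqrt{-\cos x}},\qquad\frac\pi2<x<\frac{3\pi}2 .$$
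Since $\Delta(A)\sim A^2/2$ at zero, a weak line of mass $a$ leaves ripples of order $\sqrt a$ throughout the band, however many moments are used. If the same line is moved to any point of the closed band, the estimates converge to $g$ in measure, by Theorem 2.
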